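\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Size-Independent Storage Bounds for Finite Alphabet\\ Logistic Networks with a Capacity Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much more storage a logistic network needs when its controls come from a finite alphabet instead of an interval. Suppose that one batch of any process moves at most $\beta$ units in total, and that every demand can be met while each process keeps a fraction $\eps$ of a batch in reserve at both ends of its range. We prove that adding $O(\beta\eps^{-2}\log(1/\eps))$ to each side of the optimal analog hyperbox gives a hyperbox that contains a robustly control invariant set. The bound does not depend on the number of nodes, the number of processes or the topology. If the network matrix has full row rank, the set is also robustly globally attractive. The margin cannot be dispensed with: some star networks need an excess of $\Omega(\beta\eps^{-1/2})$. The upper bound rests on a rounding theorem of Kadison--Singer type for zonotopes, whose proof does not give an efficient algorithm.
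\end{abstract}

\section{Introduction}

Goods are made and shipped in batches, and whatever a batch delivers beyond current demand has to be stored. If flows can take any real value within their capacities, the storage problem has an exact answer. Blanchini, Rinaldi and Ukovich \cite{BRU} showed that when every demand can be met, each node needs room for one period's fluctuation of its own demand and nothing more. Tarraf and Bauso \cite{TB} studied the same dynamics with inputs in finite alphabets. They characterized the networks that have a robustly control invariant hyperbox, and gave a sufficient condition for global attractivity. The hyperboxes they construct have sides at least twice the analog ones, and they left open how small a hyperbox can be.

The standard way to implement an analog plan with batches is error feedback, also called sum-up rounding or error diffusion \cite{SBD,Adler}. Applied to each process separately, it keeps every process within half a batch of its plan. These errors add up at a node, so the excess storage grows with the number of processes that meet there. The theory of balancing games shows that such addition can be unavoidable when there is no spare capacity \cite{Lag,Bar}.

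For a single period one can do far better. The Beck--Fiala theorem \cite{BF} rounds all processes jointly, with an error of one batch at every node, whatever the size of the network. The online counterparts we know of lose this uniformity. In online vector balancing, an adversary who sees past decisions can force an error of order $\sqrt{t}$ by time $t$ \cite{Spe}. The much better bounds of \cite{KRR,AT} require an adversary who does not see them. Against an adaptive adversary, bounds that are logarithmic or polylogarithmic in the size are known for graphs when past decisions may be revised \cite{GGKKS}, and for a single coupling constraint when there is spare capacity \cite{KN}.

We show that, with a fixed margin of spare capacity, a bound of Beck--Fiala type holds for all time, in every network and against every disturbance sequence. The price of a finite alphabet is then a constant number of batches per node. We also show that this constant must grow polynomially as the margin shrinks. To our knowledge, no bound independent of the size of the network was known, even when the network is a graph.

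The difficulty is that in a large network some processes will be rounded in the same direction many times in a row. Exponential potentials tolerate this and pay a logarithm. We instead withdraw such processes from the joint rounding and let the others compensate for them. This works only if, in every direction of the state space, the withdrawn processes hold a small share of the capacity, up to a bounded additive error. Our main tool is a rounding theorem that controls these infinitely many shares at once.

{\it Organization:} Section \ref{S:setup} sets up the problem and Section \ref{S:main} states the results. The proofs are in Section \ref{S:proofs}. Section \ref{S:disc} relates them to earlier work, Section \ref{S:ex} gives two examples, and Section \ref{S:concl} lists what remains open.

{\it Notation:} We write $[m]=\{1,\dots,m\}$. The $i$th component of $x$ is $x_i$ or $[x]_i$, and $\mathbf e_i$ is the $i$th unit vector. The columns of $B$ are $b_1,\dots,b_m$. Inequalities between vectors hold componentwise. The letter $C$ denotes absolute constants, not always the same.

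\section{Problem Setup}
\label{S:setup}

\subsection{Problem Statement}

We use the model of \cite{TB}:
\begin{equation}
\label{E:dyn}
x(t+1)=x(t)+Bu(t)-Dw(t),\qquad x(t)\in\R^n,\quad u(t)\in\U^m,\quad w(t)\in\W^p .
\end{equation}
Here $B\neq0$ and $D$ are integer matrices, and $\U=\{a_1<\dots<a_r\}$ and $\W$ are finite sets of integers, with $r\ge2$. The control $u(t)$ is chosen before $w(t)$ is known. Put
\[
\Delta=\max_k\,(a_{k+1}-a_k),\qquad \beta=\Delta\max_j\|b_j\|_1,\qquad
\omega_i=\max_{w\in\W^p}[Dw]_i-\min_{w\in\W^p}[Dw]_i .
\]

\begin{definition}
A set $\mathcal X\subset\R^n$ is robustly control invariant if each $x\in\mathcal X$ has a control $u\in\U^m$ with $x+Bu-Dw\in\mathcal X$ for all $w\in\W^p$. It is robustly globally attractive if some state feedback law brings every trajectory into $\mathcal X$ in finite time. A hyperbox $X=[0,x_1^+]\times\dots\times[0,x_n^+]$ is admissible if it contains a nonempty robustly control invariant set.
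\end{definition}

\begin{definition}
The network has margin $\eps\in(0,1/2]$ if $D\W^p\subset B\,[a_1+\eps\Delta,\;a_r-\eps\Delta]^m$.
\end{definition}

An admissible hyperbox contains a translate of $-D\W^p$, so $x_i^+\ge\omega_i$ for all $i$. With analog controls in $[a_1,a_r]$, a network with a margin attains equality by replacing the previous period's demand. We call $x_i^+-\omega_i$ the \emph{excess} at node $i$.

\smallskip
{\bf Question 1:} Can the excess at all nodes be bounded in terms of $\beta$ and $\eps$ alone?

\smallskip
{\bf Question 2:} Must such a bound depend on $\eps$?

\subsection{Relevance of the Model}

Column $b_j$ lists what process $j$ consumes and produces. Thus $\beta$ bounds the total quantity moved when one process goes from one letter to the next. It is a property of individual processes, and it does not grow when more of them are added. The margin asks that every demand can be met by an analog plan that stays $\eps\Delta$ away from both ends of the range of each process.

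\subsection{Relevance of the Problem Statement}

A hyperbox is admissible exactly when, from a suitable initial stock, the network can be run forever with no shortage and no overflow. This is the storage question of \cite{BRU}. In \cite{TB} the whole hyperbox is required to be invariant, including its corners. That is a stronger requirement, and we do not claim it. Section \ref{S:ex} describes networks that have no invariant hyperbox but can be run with bounded excess.

\section{Main Results}
\label{S:main}

The answer to both questions is yes.

\begin{theorem}
\label{T:storage}
If the network has margin $\eps$, the hyperbox with sides
\[
x_i^+=\omega_i+C\beta\,\eps^{-2}\ln(1/\eps),\qquad i\in[n],
\]
is admissible. If in addition $B$ has rank $n$, this hyperbox contains a set that is both robustly control invariant and robustly globally attractive.
\end{theorem}

\begin{theorem}
\label{T:lower}
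For every integer $Q\ge10$ there is a star network with $n=\lfloor\sqrt{Q/10}\rfloor+1$ nodes, $\operatorname{rank}B=n$ and margin $\eps=1/(2Q)$, in which every admissible hyperbox satisfies
\[
x_1^+-\omega_1\ \ge\ \frac{\beta n}{8}\ \ge\ \frac{\beta}{36\sqrt\eps}.
\]
\end{theorem}

Theorem \ref{T:storage} follows from a statement about arbitrary analog plans, in which $B$ and $\U$ may be real.

\begin{theorem}
\label{T:track}
Let $0<\eps\le1/2$. There is a deterministic rule that receives plans $f(0),f(1),\dots$ in $[a_1+\eps\Delta,a_r-\eps\Delta]^m$ and chooses $u(t)\in\U^m$ from $f(0),\dots,f(t)$, such that for every sequence of plans and every $t$, the lag $H(t)=\sum_{\tau<t}(u(\tau)-f(\tau))$ satisfies
\[
\|BH(t)\|_\infty\le C\beta\,\eps^{-2}\ln(1/\eps),\qquad
\|H(t)\|_\infty\le C\Delta\,\eps^{-1}\ln(1/\eps).
\]
\end{theorem}

In each period, the rule uses the following theorem once. Let $C_0=36000$.

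\begin{theorem}
\label{T:round}
Let $b_1,\dots,b_m\in\R^n$ satisfy $\|b_j\|_1\le1$. For all $\bar s\in[0,1]^m$, $\gamma\in\R^m$ and $R>0$ there is $s\in\{0,1\}^m$ with $\|B(s-\bar s)\|_\infty\le201$ and
\begin{equation}
\label{E:round}
\sum_j\gamma_j(s_j-\bar s_j)\,|y\cdot b_j|\ \le\ R\|y\|_1+\frac{C_0}{R}\sum_j\gamma_j^2\,|y\cdot b_j|
\qquad\text{for all }y\in\R^n .
\end{equation}
\end{theorem}

\begin{remark}
Different products may be measured in different units. Suppose that each process touches at most $k$ nodes. Divide each nonzero row $i$ of $B$ by $\max_j|B_{ij}|$ before applying Theorem \ref{T:track}. The proof of Theorem \ref{T:storage} then gives excess $Ck\Delta\max_j|B_{ij}|\,\eps^{-2}\ln(1/\eps)$ at node $i$. So each node pays only for its own largest batch.
\end{remark}

\section{Derivation of the Main Results}
\label{S:proofs}

\subsection{Rounding in One Period}
\label{S:one}

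In this subsection $\|b_j\|_1\le1$ for all $j$. We first recall the argument of Beck and Fiala \cite{BF}.

\begin{lemma}
\label{L:BF}
For all $\bar s\in[0,1]^m$ and $\gamma\in\R^m$ there is $s\in\{0,1\}^m$ that agrees with $\bar s$ on the integer coordinates of $\bar s$ and satisfies $\|B(s-\bar s)\|_\infty\le1$ and $\gamma\cdot(s-\bar s)\le0$.
\end{lemma}

\begin{proof}
Start at $\bar s$, and let $J$ be the current set of fractional coordinates. If $J\neq\emptyset$, fewer than $|J|$ rows satisfy $\sum_{j\in J}|B_{ij}|>1$. So some nonzero vector supported on $J$ is orthogonal to all of them. Move along it, in a direction that does not increase $\gamma\cdot s$, until another coordinate is integral, and repeat. The value $[Bs]_i$ changes only after $\sum_{j\in J}|B_{ij}|\le1$, and hence by at most $1$ in total.
\end{proof}

The next lemma says that a few moment conditions cannot prevent a distribution on the cube from being strongly biased. Besides the Borsuk--Ulam theorem, it uses two standard facts. A standard Gaussian vector conditioned on a convex set has variance at most $1$ in every direction \cite{BL}. A centered log-concave real random variable $Z$ satisfies $(\E|Z|)^2\ge c_1\E Z^2$ for an absolute constant $c_1>0$ \cite{LV}.

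\begin{lemma}
\label{L:bias}
Let $k\le d/200$, and let $Y:\{-1,1\}^d\to\R^k$ have mean zero under the uniform distribution. Then some probability distribution $\mu$ on $\{-1,1\}^d$ satisfies $\E_\mu Y(\sigma)=0$ and $\|\E_\mu\sigma\|_2^2\ge d/3$.
\end{lemma}

\begin{proof}
If $k=0$, take a point mass. Otherwise let $g$ be a standard Gaussian vector in $\R^d$ and let $\sigma$ be its vector of signs. For a nonempty open convex set $K$, write $\E_K$ for expectation given $g\in K$, and put
\[
V(K)=\E_K\|g-\E_Kg\|_2^2,\qquad I(K)=\E_K\|g-\sigma\|_2^2+V(K)/20 .
\]
Call $K$ balanced if $\E_KY(\sigma)=0$. The set $\R^d$ is balanced, and $I(\R^d)=(2-2\sqrt{2/\pi}+1/20)d<0.49d$.

Suppose that $K$ is balanced and $V(K)>k+1$. The eigenvalues of the conditional covariance of $g$ are at most $1$, so the largest $k+1$ of them are at least $1/d$. For a unit vector $\theta$ in the span of their eigenvectors, let $Z=\theta\cdot(g-\E_Kg)$. The map $\theta\mapsto\E_K[Y(\sigma)\mathbf 1_{Z>0}]$ is continuous and odd, from a $k$-sphere to $\R^k$. It therefore has a zero. For this $\theta$, the hyperplane $Z=0$ cuts $K$ into two balanced sets.

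By the law of total variance, the average of $V$ over the two parts, weighted by their probabilities, is at most $V(K)-(\E_K|Z|)^2\le V(K)-c_1/d$. The weighted average of the first term of $I$ is unchanged. So on one of the parts, $I$ is smaller than $I(K)$ by at least $c_1/(20d)$.

Since $I\ge0$, finitely many such cuts lead from $\R^d$ to a balanced $K$ with $V(K)\le k+1\le d/100$ and $I(K)\le0.49d$. For this set,
\[
d-\|\E_K\sigma\|_2^2=\E_K\|\sigma-\E_K\sigma\|_2^2\le\E_K\|\sigma-\E_Kg\|_2^2\le(0.7+0.1)^2d .
\]
Take $\mu$ to be the conditional law of $\sigma$.
\end{proof}

We now fix the data of Theorem \ref{T:round}. Zero columns can be discarded. If $\gamma_j<0$, we replace $(\bar s_j,s_j,b_j,\gamma_j)$ by $(1-\bar s_j,1-s_j,-b_j,-\gamma_j)$, which changes neither conclusion. The case $\gamma_j=0$ follows by a limit, since there are finitely many candidates $s$. So we assume that $\gamma_j>0$ and $v_j:=\gamma_jb_j\ne0$ for all $j$.

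We will certify (\ref{E:round}) by showing that a convex set is nonempty. For $z\in\R^m$, whose entries may have either sign, let
\[
M(z)=\Big\{x\in\R^n:\ y\cdot x\le R\|y\|_1+\sum_jz_j|y\cdot v_j|\ \text{ for all }y\Big\}.
\]
This set is compact, convex and symmetric. Write $\partial_j=v_j\cdot\nabla$. For $J\subset[m]$, call $(z,q)\in\R^m\times\R^J$ \emph{basic} if some Lipschitz function $\psi\ge0$ on $\R^n$ vanishes outside $M(z)$ and satisfies
\[
\int\psi^2=1,\qquad q_j\ge\frac{\|v_j\|_2^2}{R^2}+\int(\partial_j\psi)^2\quad(j\in J).
\]
Let $\A_J$ be the closed convex hull of the basic pairs. Informally, a small $q_j$ means that $M(z)$ is long in the direction $v_j$.

\begin{lemma}
\label{L:split}
The sets $\A_J$ have the following properties.
\begin{enumerate}
\item[(a)] $\A_J$ is closed under increasing any coordinate. Deleting $q_j$ maps it into $\A_{J\setminus\{j\}}$.
\item[(b)] If $(z,q)\in\A_J$, then $q_j>0$ for $j\in J$, and $R\|y\|_1+\sum_jz_j|y\cdot v_j|\ge0$ for all $y$.
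\item[(c)] $(0,q^0)\in\A_{[m]}$, where $q^0_j=4\|v_j\|_2^2/R^2$.
\item[(d)] If $(z,q)\in\A_J$, $j\in J$ and $t>0$, there are $q^+,q^-$ with $q^++q^-=2q$ and
\[
\big(z+(\pm t+4t^2\sqrt{q_j})\,\mathbf e_j,\ q^\pm\big)\in\A_J .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) hold for basic pairs, because $M(z)$ increases with $z$ and contains $0$ when it is nonempty, and because $q_j\ge\|v_j\|_2^2/R^2$. They pass to the closed convex hull. For (c), take $\psi(x)=\prod_iR^{-1/2}\cos(\pi x_i/(2R))$ on $M(0)=[-R,R]^n$. Then $\int(\partial_j\psi)^2=\pi^2\|v_j\|_2^2/(4R^2)$, and $1+\pi^2/4<4$.

For (d), first let $(z,q)$ be basic, with function $\psi$. Let $\psi_\vee$ and $\psi_\wedge$ be the pointwise maximum and minimum of the two functions $\psi_\pm(x)=\psi(x\pm tv_j)$. Then $\psi_\vee$ vanishes outside $M(z+t\mathbf e_j)$. If $\psi_\wedge(x)>0$, both points $x\pm tv_j$ lie in $M(z)$, so $x\in M(z-t\mathbf e_j)$. We have $\int\psi_\vee^2=1+\tau$ and $\int\psi_\wedge^2=1-\tau$, where
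\[
2\tau=\int|\psi_+-\psi_-|\,(\psi_++\psi_-)\le2\|\psi_+-\psi_-\|_{L^2}\le4t\sqrt{q_j}.
\]
Almost everywhere, the gradients of $\psi_\vee,\psi_\wedge$ are those of $\psi_+,\psi_-$ in some order. Normalizing therefore gives basic pairs $(z+t\mathbf e_j,q^\vee)$ and $(z-t\mathbf e_j,q^\wedge)$ with $(1+\tau)q^\vee+(1-\tau)q^\wedge\le2q$. If $\tau=1$, the second pair is absent and has weight zero. By convexity, $\A_J$ contains
\[
(z+t\mathbf e_j,\ q^\vee)\qquad\text{and}\qquad\big(z+(-t+2\tau t)\mathbf e_j,\ \tau q^\vee+(1-\tau)q^\wedge\big).
\]
Increasing coordinates gives (d). The property passes to convex combinations by (a) and the concavity of the square root. It passes to limits because $0\le q^\pm\le2q$.
\end{proof}

Part (d) lets $z_j$ move either way at a second order cost. We pay this cost from a strictly concave reserve. Let $c=12000$, and define
\[
h(s_j,q_j)=c\sqrt{q_j}\,(1+s_j)^{1/4},\qquad \rho_j=\frac{3c\|v_j\|_2}{R},\qquad
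G_j=z_j+s_j+h(s_j,q_j)-\bar s_j-\rho_j .
\]
A \emph{configuration on $J$} is a triple $(s,z,q)$ with $s\in[0,1]^m$ and $(z,q)\in\A_J$. An index $j\in J$ is \emph{settled} if $s_j\in\{0,1\}$ or $h(s_j,q_j)\ge1$. A row $i$ is \emph{heavy} if $\sum_{j\in J}|B_{ij}|>200$. There are at most $|J|/200$ heavy rows.

\begin{lemma}
\label{L:step}
Let $J\ne\emptyset$ and $\lambda>0$. Suppose that a configuration on $J$ has no settled index and has $G_j\le\delta$ for all $j\in J$. Then some configuration on $J$ has a settled index, has $G_j\le\delta+\lambda^{-1}\ln m$ for all $j\in J$, and has the same values of $s_j,z_j$ for $j\notin J$ and of $[Bs]_i$ for heavy $i$.
\end{lemma}

\begin{proof}
Minimize $F=\sum_{j\in J}e^{\lambda G_j}$ over the configurations that preserve the stated values and satisfy $h(s_j,q_j)\le1$ for $j\in J$. On a sublevel set of $F$, the vectors $s$ and $q$ are bounded and $z$ is bounded above. Lemma \ref{L:split}(b) with $y=v_j$ then bounds each $z_j$ below. So a minimizer $(s,z,q)$ exists. It has $F\le me^{\lambda\delta}$, which gives the bound on $G_j$. We assume that it has no settled index, and show that $F$ can be decreased.

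{\it Step 1: a family of displacements.} Write $h_j=h(s_j,q_j)\in(0,1)$ and $P_j=e^{\lambda G_j}$. For a small $t>0$, put $t_j=t/\sqrt{P_jh_j}$. Go through the indices $j\in J$ in order, each time applying Lemma \ref{L:split}(d) with step $t_j$ to all the pairs obtained so far. For each $\sigma\in\{-1,1\}^J$ this gives a pair $(z+\dot z(\sigma),q+\dot q(\sigma))\in\A_J$, where $\dot z_j(\sigma)=0$ for $j\notin J$ and
\[
\dot z_j(\sigma)=t_j\sigma_j+t_j^2\chi_j(\sigma)\qquad(j\in J).
\]
Here $\chi_j$ is four times the square root of the $j$th $q$-coordinate at the moment when $j$ is treated. For uniform $\sigma$, the successive $q$-vectors form a martingale, and they at most double at each step. Hence $\E\dot q=0$, the $\chi_j$ are bounded independently of $t$, and
\begin{equation}
\label{E:cost}
0\le\nu_j:=\E\dot z_j\le4t_j^2\sqrt{q_j}\le4t_j^2h_j/c .
\end{equation}
Put $\dot s_j(\sigma)=0$ for $j\notin J$. For $j\in J$, define $\dot s_j(\sigma)$ by the linear equation
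\begin{equation}
\label{E:lin}
\dot z_j+\dot s_j+h_j\Big(\frac{\hat s_j}{4}+\frac{\hat q_j}{2}\Big)=\nu_j,
\qquad\text{where}\quad \hat s_j=\frac{\dot s_j}{1+s_j},\quad \hat q_j=\frac{\dot q_j}{q_j}.
\end{equation}
Its left side is the first order change of $G_j$. Taking expectations gives $\E\dot s=0$.

{\it Step 2: preserving the heavy rows.} Apply Lemma \ref{L:bias} to the vector $Y(\sigma)$ of heavy coordinates of $B\dot s(\sigma)$. From now on, $(\dot s,\dot z,\dot q)$ denotes the $\mu$-average of the displacements. It satisfies (\ref{E:lin}) and preserves the heavy rows. By convexity, $(z,q)+\theta(\dot z,\dot q)\in\A_J$ for $0\le\theta\le1$.

Let $N_j=\hat s_j^2+\hat q_j^2$. By (\ref{E:lin}), $|\dot z_j-\nu_j|\le\frac94|\hat s_j|+\frac12|\hat q_j|\le\sqrt{6N_j}$. Also $\dot z_j-\nu_j=t_j(\E_\mu\sigma_j+O(t))$ as $t\to0$. Therefore
\begin{equation}
\label{E:gain}
\sum_{j\in J}P_jh_jN_j\ \ge\ t^2\Big(\frac{|J|}{18}-O(t)\Big).
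\end{equation}

{\it Step 3: the decrease.} The quadratic Taylor term of $(1+\hat s)^{1/4}(1+\hat q)^{1/2}$ is
\[
-\tfrac3{32}\hat s^2+\tfrac18\hat s\hat q-\tfrac18\hat q^2\ \le\ -\tfrac1{32}(\hat s^2+\hat q^2).
\]
So there is $\delta_0\in(0,1/\lambda)$, independent of $t$, with the following property. If $0<\theta\le1$ and $\theta^2\max_jN_j\le\delta_0$, then moving by $\theta(\dot s,\dot z,\dot q)$ keeps $s_j\in[0,1]$ and $h(s_j,q_j)\le1$, and increases $G_j$ by at most $\nu_j-\theta^2h_jN_j/40$. Take the largest such $\theta$.

For $a,a'\in[0,1]$ we have $e^{a-a'}-1\le2a-a'/2$. By (\ref{E:cost}), for small $t$ the change in $F$ is therefore at most
\[
\lambda\Big(\frac{8|J|t^2}{c}-\frac{\theta^2}{80}\sum_{j\in J}P_jh_jN_j\Big).
\]
The first term in parentheses is $|J|t^2/1500$. If $\theta<1$, the subtracted term is at least $\delta_0\min_jP_jh_j/80$, which does not depend on $t$. If $\theta=1$, it is at least $t^2(|J|/1440-O(t))$ by (\ref{E:gain}). In both cases $F$ decreases when $t$ is small enough, a contradiction.
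\end{proof}

\begin{proof}[Proof of Theorem \ref{T:round}]
Fix $\lambda>0$. Start from the configuration $(\bar s,0,q^0)$ on $J=[m]$. It has $G_j\le0$, since $2\cdot2^{1/4}<3$. Whenever an index is settled, remove it from $J$. When no index is settled and $J\ne\emptyset$, apply Lemma \ref{L:step}. After at most $m$ applications, $J$ is empty.

A settled index has $\lceil s_j\rceil\le s_j+h(s_j,q_j)$, and $s_j,z_j$ do not change after its removal. So the final configuration satisfies
\[
\lceil s_j\rceil-\bar s_j\le\rho_j-z_j+\lambda^{-1}m\ln m\qquad(j\in[m]).
\]
The value $[Bs]_i$ stays fixed while row $i$ is heavy, and changes by at most $200$ in total afterwards. Round $s$ by Lemma \ref{L:BF} to $s'\in\{0,1\}^m$. Then $s'_j\le\lceil s_j\rceil$ and $\|B(s'-\bar s)\|_\infty\le201$. By Lemma \ref{L:split}(b), for all $y$,
\[
\sum_j(s'_j-\bar s_j)|y\cdot v_j|\le R\|y\|_1+\sum_j\big(\rho_j+\lambda^{-1}m\ln m\big)|y\cdot v_j| .
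\]
Some $s'$ occurs for arbitrarily large $\lambda$. Since $v_j=\gamma_jb_j$ and $\rho_j\le C_0\gamma_j/R$, it satisfies (\ref{E:round}).
\end{proof}

\subsection{Tracking an Analog Plan}

Rescale so that $\Delta=1$ and $\max_j\|b_j\|_1=1$. Theorem \ref{T:round} extends to the alphabet $\U$ as follows. Given $A\subset[m]$ and targets $\bar u_j\in[a_1,a_r]$ for $j\in A$, write $\bar u_j=\ell_j+\delta_j\bar s_j$, where $\ell_j$ and $\ell_j+\delta_j$ are consecutive letters and $\bar s_j\in[0,1]$. Apply the theorem to the columns $\delta_jb_j$. This gives letters $u_j$ whose errors $\xi_j=u_j-\bar u_j\in[-1,1]$ satisfy, for all $y$,
\begin{equation}
\label{E:letters}
\Big\|\sum_{j\in A}\xi_jb_j\Big\|_\infty\le201,\qquad
\sum_{j\in A}\gamma_j\xi_j|y\cdot b_j|\le R\|y\|_1+\frac{C_0}R\sum_{j\in A}\gamma_j^2|y\cdot b_j| .
\end{equation}
We also use the following consequence of $e^a\le1+a+a^2$, valid for $|a|\le1$:
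\begin{equation}
\label{E:cosh}
\cosh(x+a)\le(1+a^2)\cosh x+a\sinh x .
\end{equation}
Put $\Theta=1+4/\eps$ and $T=\lceil40\eps^{-2}\ln(2\Theta)\rceil$. We first treat a single epoch of $T$ periods.

\begin{lemma}
\label{L:epoch}
There is a causal rule that, for all plans $f(0),\dots,f(T-1)\in[a_1+\eps/2,a_r-\eps/2]^m$ and all $t\le T$, gives $\|H(t)\|_\infty\le\eps T/2$ and $\|BH(t)\|_\infty\le(201+2C_0)T$.
\end{lemma}

\begin{proof}
Let $\kappa=\eps/8$. We maintain a decomposition $H(t)=S(t)+e(t)$ and weights $\phi_j(t)$, starting from $S=e=0$ and $\phi_j=1$. Process $j$ is \emph{active} at time $t$ if $\phi_j(t)\le\Theta$, and \emph{retired} otherwise. Let $A$ be the active set at time $t$. For $j\in A$ we will set
\[
\phi_j(t+1)=(1+2\kappa^2)^{-(t+1)}\cosh(\kappa S_j(t+1)).
\]
For a retired process, $S_j$ and $\phi_j$ stay fixed, so it remains retired. We maintain $|e_j|\le1/2$ for all $j$, $|e_j|\le\eps/4$ for active $j$, and
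\begin{equation}
\label{E:inv}
\sum_j\phi_j(t)|y\cdot b_j|\le\sum_j|y\cdot b_j|+tC_0\Theta\|y\|_1\qquad\text{for all }y .
\end{equation}
Retired processes have $\phi_j>\Theta$, and $\Theta-1=4/\eps\ge\Theta/2$. So (\ref{E:inv}) implies
\begin{equation}
\label{E:thin}
\sum_{j\notin A}|y\cdot b_j|\le\frac\eps4\sum_{j\in A}|y\cdot b_j|+2C_0T\|y\|_1\qquad\text{for all }y .
\end{equation}

Period $t$ has three steps.
\begin{enumerate}
\item {\it Retired processes use error feedback.} For $j\notin A$, let $u_j(t)$ be a letter nearest to $f_j(t)-e_j(t)$, and put $e_j(t+1)=e_j(t)+u_j(t)-f_j(t)$. The gaps of $\U$ are at most $1$, and $f_j(t)-e_j(t)$ is within $1/2$ of $[a_1,a_r]$. So $|e_j(t+1)|\le1/2$.

\item {\it Active processes compensate.} The right side of (\ref{E:thin}) is the support function of the convex set
\[
\frac\eps4\sum_{j\in A}[-b_j,b_j]+2C_0T[-1,1]^n .
\]
This set therefore contains $-\sum_{j\notin A}e_j(t+1)b_j$. So we can choose $e_j(t+1)\in[-\eps/4,\eps/4]$ for $j\in A$ such that $\|Be(t+1)\|_\infty\le2C_0T$.

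\item {\it Active processes are rounded jointly.} For $j\in A$, the target $\bar u_j=f_j(t)+e_j(t+1)-e_j(t)$ lies in $[a_1,a_r]$. Choose the letters $u_j(t)$ by (\ref{E:letters}), with
\[
R=C_0\Theta,\qquad\gamma_j=\kappa(1+2\kappa^2)^{-t}\sinh(\kappa S_j(t)),
\]
and put $S_j(t+1)=S_j(t)+\xi_j$.
\end{enumerate}
These steps preserve $H=S+e$. For $j\in A$, inequality (\ref{E:cosh}) gives
\[
(1+2\kappa^2)\phi_j(t+1)\le(1+\kappa^2)\phi_j(t)+\gamma_j\xi_j .
\]
Also $C_0\gamma_j^2/R\le\kappa^2\phi_j(t)^2/\Theta\le\kappa^2\phi_j(t)$. Multiplying by $|y\cdot b_j|$, summing and using (\ref{E:letters}), we obtain
\[
\sum_{j\in A}\phi_j(t+1)|y\cdot b_j|\le\sum_{j\in A}\phi_j(t)|y\cdot b_j|+C_0\Theta\|y\|_1 .
\]
This proves (\ref{E:inv}) at time $t+1$.

For $t\le T$ we have $\|BS(t)\|_\infty\le201T$, which gives the bound on $BH$. An active process has $|S_j|\le\kappa^{-1}\ln(2\Theta)+2\kappa T$. The value $S_j$ changes only while $j$ is active, and by at most $1$ per period. Hence
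\[
|H_j(t)|\le\frac8\eps\ln(2\Theta)+\frac{\eps T}4+\frac32\le\frac{\eps T}2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:track}]
Each epoch repays the lag left by the previous one. Suppose that $\|H(kT)\|_\infty\le\eps T/2$, as holds for $k=0$. During the next $T$ periods, run the rule of Lemma \ref{L:epoch} afresh on the plans $f(t)-H(kT)/T$, which lie in the required range. If $H^{(k)}$ denotes the lag of this run, then
\begin{equation}
\label{E:repay}
H(kT+t)=(1-t/T)\,H(kT)+H^{(k)}(t),\qquad0\le t\le T .
\end{equation}
In particular $H((k+1)T)=H^{(k)}(T)$, so the induction continues. At all times, $\|H\|_\infty\le\eps T$ and $\|BH\|_\infty\le2(201+2C_0)T$. Since $T\le C\eps^{-2}\ln(1/\eps)$, undoing the scaling gives the theorem.
\end{proof}

\subsection{Invariance and Robust Global Attractivity}

Let $\zeta(t)=x(t)+Bu(t)$ be the stock after the control and before the demand. Then
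\begin{equation}
\label{E:post}
x(t+1)=\zeta(t)-Dw(t),\qquad\zeta(t+1)=\zeta(t)-Dw(t)+Bu(t+1),
\end{equation}
and the controller knows $Dw(t)$ when it chooses $u(t+1)$.

\begin{proof}[Proof of Theorem \ref{T:storage}]
Let $L$ be the bound on $\|BH\|_\infty$ in Theorem \ref{T:track} for the margin $\eps/2$. Let $X$ have sides $\omega_i+2L$, and put $\bar\zeta_i=L+\max_w[Dw]_i$. If $\|\zeta(t)-\bar\zeta\|_\infty\le L$, then $x(t+1)\in X$.

Fix any $u(0)$, and let $x(0)$ be such that $\bar\zeta-\zeta(0)=Bg$ for some $g\in\R^m$. Such initial states exist, and if $B$ has rank $n$ then every state qualifies. Choose an integer $N\ge1$ with $\|g\|_\infty/N\le\eps\Delta/2$. At each time $t\ge1$, choose $f(t)\in[a_1+\eps\Delta,a_r-\eps\Delta]^m$ with $Bf(t)=Dw(t-1)$. Give the rule of Theorem \ref{T:track} the plan $f(t)+g/N$ if $t\le N$, and the plan $f(t)$ afterwards. By (\ref{E:post}), $\|\zeta(t)-\bar\zeta\|_\infty\le L$ for all $t\ge N$ and all disturbances.

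The states that this controller can reach at times $t>N$ form a nonempty subset of $X$. This subset is robustly control invariant: for each such state, pick one history leading to it and use the control prescribed there. So $X$ is admissible.

Now let $B$ have rank $n$. Let $\mathcal X$ be the union of all robustly control invariant subsets of $X$, which is itself invariant. We have shown that from every state $x$, some strategy reaches $\mathcal X$ within a number of periods that does not depend on the disturbance. Let $N(x)$ be the least such number. At $x\notin\mathcal X$, apply the first control of a strategy that attains $N(x)$. This state feedback law decreases $N(x)$ in every period, so $\mathcal X$ is robustly globally attractive.
\end{proof}

\subsection{Necessity of a Margin}

The following argument is a quantitative form of the extreme point method for balancing games \cite{Lag,Bar}.

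\begin{proof}[Proof of Theorem \ref{T:lower}]
Put $d=n-1\ge1$, so that $Q\ge10d^2$. Take $b_1=\mathbf e_1$ and $b_j=\mathbf e_1-\mathbf e_j$ for $2\le j\le n$. Let $D=B$, $\U=\{-Q,Q\}$ and $\W=\{-(Q-1),0,Q-1\}$. Then $B$ has rank $n$, the network has margin $1/(2Q)$, and $\beta=4Q$.

Let $X$ be admissible. Take a nonempty invariant subset of $X$, with control law $\varphi$, and let $K$ be the closure of the set of points $x+B\varphi(x)$. Then $K$ is compact and $K-D\W^p\subset X$. Since $\U$ is finite, for all $\zeta\in K$ and $w\in\W^p$ there is $u$ with $\zeta'=\zeta+B(u-w)\in K$. It suffices to show that the first coordinate varies by at least $nQ/2$ on $K$.

Let $y(\theta)=(\theta-1,1,2,\dots,d)$, so that $y(\theta)\cdot b_j=\theta-j$. For each $\theta$, fix a maximizer $\zeta^\theta$ of $y(\theta)\cdot\zeta$ on $K$. Given $k\in[n]$, take $\zeta=\zeta^k$ and $w_j=-(Q-1)\operatorname{sign}(k-j)$, with $w_k=0$. Let $u$ and $\zeta'$ be as above. Then
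\[
y(k)\cdot(\zeta'-\zeta)=\sum_{j\ne k}(k-j)(u_j-w_j),
\]
and each term equals either $(2Q-1)|k-j|$ or $-|k-j|$. The sum is at most zero, and $\sum_j|k-j|\le d^2<2Q-1$. So every term is of the second kind, and $|u_j-w_j|=1$ for $j\neq k$. As $|u_k-w_k|=Q$, we get $|\zeta'_1-\zeta_1|\ge Q-d$.

Both $\zeta$ and $\zeta'$ are within $d^2$ of the maximum for $y(k)$. Since $y(k\pm\frac12)=y(k)\pm\frac12\mathbf e_1$, every such point of $K$ has its first coordinate between $\zeta_1^{k-1/2}-2d^2$ and $\zeta_1^{k+1/2}+2d^2$. Hence
\[
\zeta_1^{k+1/2}-\zeta_1^{k-1/2}\ge Q-d-4d^2\ge Q/2 .
\]
Summing over $k$ gives $nQ/2=\beta n/8$. Finally, $n\ge\sqrt{Q/10}=1/\sqrt{20\eps}$.
\end{proof}

\section{Discussion}
\label{S:disc}

\subsection{Connections to Convex Hull Conditions}

If $B$ has rank $n$, the interior of $B[a_1,a_r]^m$ is $B(a_1,a_r)^m$. Rank $n$ together with a positive margin is therefore equivalent to
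\[
\operatorname{hull}(D\W^p)\subset\operatorname{int}\operatorname{hull}(B\U^m).
\]
Theorem 4 of \cite{TB} shows that the attractivity condition of that paper implies this inclusion. So Theorem \ref{T:storage} covers every network that satisfies their condition.

\subsection{Connections to Discrepancy Theory}

Take $\gamma_j=1$ and $\bar s_j=1/2$ in Theorem \ref{T:round}, and let $Z=\sum_j[-b_j,b_j]$. Then (\ref{E:round}) says that the zonotope generated by the selected columns lies in $(1/2+C_0/R)Z+R[-1,1]^n$. The solution of the Kadison--Singer problem \cite{MSS} and its refinement \cite{KLS} give dimension-free bounds of this kind for the quadratic forms $(y\cdot b_j)^2$. We need the absolute values $|y\cdot b_j|$, because each process has its own capacity. We also need the Beck--Fiala bound to hold for the same rounding.

Several ideas in Section \ref{S:one} come from elsewhere. Lemma \ref{L:bias} adapts the bisection method of \cite{LS,Gro}. Densities that change little under translation, and the operation of taking the maximum and minimum of two translates, are used in recent work on the Koml\'os problem \cite{GFL,KL}. Adding segments to a convex body and subtracting them from it appears in work on $\ell_1$ sparsifiers \cite{RR}. A concave reserve that pays for rounding a coordinate is used in algorithmic proofs of the Kadison--Singer theorem \cite{EJ}. These last four preprints are credited from memory, and none of their results is used here.

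\subsection{Connections to Exponential Potentials}

Theorem \ref{T:round} is needed only to remove a logarithm. Without it, the usual hyperbolic cosine potential gives a weaker bound that is easy to implement.

\begin{proposition}
\label{P:log}
If the network has margin $\eps$, excess $2\beta\lceil4\eps^{-2}\ln(2m)\rceil$ at every node is achieved by a controller that, in each period, solves one linear program and runs the procedure of Lemma \ref{L:BF} once.
\end{proposition}

\begin{proof}
Rescale as before, and let $\kappa=\eps/2$ and $T=\lceil4\eps^{-2}\ln(2m)\rceil$. Within an epoch, let $S$ be the accumulated rounding error. Round every plan by Lemma \ref{L:BF}, with columns $\delta_jb_j$ and $\gamma_j=\delta_j\sinh(\kappa S_j)$. By (\ref{E:cosh}), $\sum_j\cosh(\kappa S_j)$ grows by a factor of at most $1+\kappa^2$ per period. So $\|S(T)\|_\infty\le\kappa^{-1}\ln(2m)+\kappa T\le\eps T$, which the margin allows us to repay in the next epoch. Since $\|BS(t)\|_\infty\le t$, equation (\ref{E:repay}) gives $\|BH\|_\infty\le T$. Conclude as in the proof of Theorem \ref{T:storage}, with $g=0$.
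\end{proof}

\section{Illustrative Examples}
\label{S:ex}

\subsection{A Transportation Network}

Let $B=D$ be the incidence matrix of a connected directed graph on at least two nodes, with one additional arc that supplies the network from outside. Trucks carry four units and each arc receives orders for one to three units, so $\U=\{0,4\}$ and $\W=\{1,2,3\}$. Then $B$ has rank $n$, $\beta=8$ and $\eps=1/4$. A node with $d_i$ incident arcs has $\omega_i=2d_i$.

No hyperbox is itself invariant. At $x=0$, invariance would require $[Bu]_i\ge\max_w[Dw]_i$ for all $i$. The left sides sum to at most $4$ and the right sides to at least $5$. Separate error feedback guarantees sides $6d_i$. Theorem \ref{T:storage} gives sides $2d_i+C$, so at large hubs the storage is asymptotically that of the analog network.

\subsection{An Assembly Network}

Take a graph in which all degrees $d_i$ are positive and even. Its vertices are components and its edges are finished products. For each edge, one process turns a unit of each endpoint into a unit of that product. Component $i$ is bought through $d_i/2$ supply processes, each with column $\mathbf e_i$. Only finished products are demanded, with $\U=\{0,8\}$ and $\W=\{1,2,3\}$. Every demand can be met with all rates in $[1,6]$, so $\eps=1/8$, and $\beta=24$.

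Here $\omega_i=0$ for components, so all of their storage is due to batching. Under separate error feedback and equal demands, all assemblies fire in the same period, and component $i$ needs room for at least $4d_i$ units. By Theorem \ref{T:storage}, one fixed buffer size suffices for every component and every product, whatever the graph.

\section{Conclusions \& Future Work}
\label{S:concl}

In a network with margin $\eps$, a finite control alphabet adds to the optimal analog storage a number of batches per node that depends on $\eps$ alone. In the worst case this number lies between order $\eps^{-1/2}$ and order $\eps^{-2}\log(1/\eps)$.

The correct exponent remains open. Our absolute constants are large and we have not tried to optimize them. It also remains open whether the bound of Theorem \ref{T:storage} can be attained with polynomial computation per period, as that of Proposition \ref{P:log} can.

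\end{document}
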